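# On identification of sparse faults in generic undirected networks from a single port

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many simultaneous parameter faults, of unknown location and arbitrary size, can be identified in a known $n$-node linear network that is excited and measured at only a few nodes, called ports. We consider noiseless, affinely parameterized systems with a symmetric state matrix, nonnegative couplings and generic nominal self-terms. Suppose that two faults each change at most $k$ parameters and leave every node connected to a port. We prove that they have the same response at the ports if and only if they have the same response between all nodes outside a set of at most $12k$ non-port nodes. This holds even with a single port.

For Laplacian networks with self-terms, we derive two consequences. First, on almost every regular graph of fixed degree at least three, one port identifies every fault that changes at most $cn$ parameters and keeps the line weights positive, where $c>0$ depends only on the degree. This order is optimal, and the eigenvalues alone suffice. Second, if lines may trip and the nominal line weights are also generic, the number of identifiable faults lies between $\lfloor\lambda/26\rfloor$ and $\lambda$, where $\lambda$ is the edge connectivity to the ports. It equals $\lambda$ when the minimum degree is at least $26\lambda$.

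Finally, if a class of such faults is identifiable and the input and initial state are known and generic, then $2k+1$ output samples taken at least $2n$ steps after the alarm determine the fault.

**Key Words:** System Identification, Fault Localization, Global Identifiability, Sensor Placement.

## 1 Introduction

Power grids, thermal networks and mechanical structures have many components and few sensors. A model of the healthy system is often available, and only a small fraction of the components fail at one time. The operator needs to know which components have changed, and by how much.

Yuan, Nakahira and Tomlin [1] modeled such a fault as a switch, at an unknown time, in a few parameters of an affinely parameterized linear system. They named sensor placement as an application. Their identifiability test, which follows Glover and Willems [2], makes no use of sparsity. Their finite-sample guarantee uses sparsity but assumes that the whole state is measured. This leaves a basic question about their model open: *with only a few sensors, how many simultaneous faults can be identified?*

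Previous studies answer related questions. If faults are modeled as arbitrary external signals [3], their number is limited by the number of sensors. For changes in the network itself, there are conditions for isolating a single link failure [4], for isolating a finite list of link removals under generic weights [5], and for discerning a given topology change [6]. The set of all networks with a given output is described in [7]. For undirected networks with all weights unknown, the weights are identifiable if the ports form a zero forcing set [8, 9]. Such a set is at least as large as the treewidth [10], so on an expander this criterion needs a constant fraction of the nodes. For a path, the spectrum determines a block of unknown entries at a known end, up to half of the matrix [11]. In structural monitoring, sparse damage is estimated from natural frequencies by linearization [12]. To our knowledge, no earlier result gives global uniqueness, on general graphs, for many faults whose locations and sizes are both unknown.

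A dimension count does not settle the question. Two competing faults supply $2k$ free numbers, which may be tuned to produce cancellations involving the whole network. We treat the self-terms as complex variables and study them at infinity, as in the additive inverse eigenvalue problem [13]. The new step is to drive one or two nodes at a time into resonance, and to show that each resonance uses up one of only $O(k)$ available coincidences.

The contributions are as follows. All assume exact data, a symmetric state matrix with nonnegative couplings, and generic nominal self-terms.

**Locality of ambiguities:** If two $k$-parameter faults keep the network connected to the ports and are confused there, then they are still confused when all but $12k$ nodes are made ports (Theorem 4.1). A similar statement holds when only the eigenvalues are known (Theorem 4.2).

**Number of identifiable faults:** For Laplacian networks of bounded degree whose line weights stay positive, we characterize this number up to a constant factor (Theorem 4.6). It is $\Theta(n)$ for one port on a random regular graph (Corollary 4.8). When lines may trip and the nominal weights are generic, it is the edge connectivity up to a constant factor (Theorem 4.9).

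**Number of samples:** For an identifiable class of faults and generic known excitation, $2k+1$ samples suffice after a wait of $2n$ steps (Theorem 5.1).

### Notations

$M[S,S']$ is the submatrix of $M$ with rows $S$ and columns $S'$, and $d_S$ is the restriction of a vector $d$ to $S$. We write $e_i$ for a canonical basis vector, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|_0$ for the number of nonzero entries. For a countable field $K\subset\mathbb C$, $\operatorname{td}_K(d)$ is the transcendence degree of $K(d)$ over $K$. Eigenvalues are counted with algebraic multiplicity.

## 2 Preliminary – Schur complements and generic points

For a square matrix $M$ and an index set $S$ with complement $S^c$, put

$$\mathcal S_S(M)(z)=M[S,S]+M[S,S^c]\,(zI-M[S^c,S^c])^{-1}M[S^c,S].$$

Then $(zI-M)^{-1}[S,S]=(zI-\mathcal S_S(M))^{-1}$ and

$$\det(zI-M)=\det(zI-M[S^c,S^c])\,\det(zI-\mathcal S_S(M)). \tag{1}$$

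The indices in $S^c$ may be eliminated in stages.

**Definition 2.1** Two symmetric matrices $M',M''$ indexed by $V$ *agree outside* $U\subseteq V$ if $(zI-M')^{-1}$ and $(zI-M'')^{-1}$ have the same $[W,W]$ block, where $W=V\setminus U$. Their number of *unshared eigenvalues* is $|V|-\deg\gcd(\chi',\chi'')$, where $\chi',\chi''$ are their characteristic polynomials.

With $P=M[W,U]$ and $Q=M[U,U]$, agreement outside $U$ is equivalent to

$$M'[W,W]=M''[W,W],\qquad P'(Q')^iP'^T=P''(Q'')^iP''^T\quad(i\ge0). \tag{2}$$

The McMillan degree of a transfer function is the rank of its Hankel matrix. The characteristic polynomial of a minimal realization divides that of every realization.

We also use the following standard facts [14, 15].

**Proposition 2.2** Let $L\subset\mathbb C$ be countable and algebraically closed. Call a set *$L$-closed* if it is defined by polynomial equations over $L$.

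(a) The smallest $L$-closed set containing a point $d$, called its *locus*, is irreducible of dimension $\operatorname{td}_L(d)$. Every irreducible $L$-closed set is the locus of some point, called *generic*. Components of $L$-closed sets are $L$-closed.

(b) The Zariski and Euclidean closures of a variety in a product of projective spaces coincide. A dominant morphism $Z\to Z_0$ of irreducible projective varieties is onto, and every component of every fiber has dimension at least $\dim Z-\dim Z_0$.

(c) On an analytic set of pure dimension $\ell$, the common zero set of $m$ holomorphic functions has dimension at least $\ell-m$ at each of its points.

## 3 Problem description

Let $V=\{1,\dots,n\}$, and let $O\subseteq V$ be a nonempty set of ports. Let $C=I[O,V]$. We consider

$$x(t+1)=A(\alpha)x(t)+C^Tu(t),\qquad y(t)=Cx(t), \tag{3}$$

$$A(\alpha)=A_0+\sum_{j=1}^N\alpha[j]A_j,$$

where the $A_j$ are real symmetric matrices. The first $n$ parameters are the *self-terms*: $A_i=e_ie_i^T$ for $1\le i\le n$. The other $A_j$ are arbitrary. The parameter set $\Omega$ consists of those $\alpha\in\mathbb R^N$ for which $A(\alpha)$ has nonnegative off-diagonal entries. The transfer function is $H_\alpha(z)=C(zI-A(\alpha))^{-1}C^T$.

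The nominal parameter $\alpha_1\in\Omega$ is known. Let $d^\circ$ be its vector of self-terms. Let $K_0$ be the field generated over $\mathbb Q$ by the entries of all the $A_j$ and by the remaining nominal parameters. Throughout, we assume:

> **Genericity.** The entries of $d^\circ$ are algebraically independent over $K_0$.

Whatever the other data are, this holds for Lebesgue-almost every $d^\circ$.

A *$k$-fault* is any $\alpha\in\Omega$ with $\|\alpha-\alpha_1\|_0\le k$, including $\alpha_1$ itself. Faults are not assumed generic, and they may be chosen with knowledge of $d^\circ$. A fault is *connected* if every node is joined to a port in the graph of nonzero off-diagonal entries of $A(\alpha)$. A class of faults is *identifiable* if $\alpha\mapsto H_\alpha$ is injective on it.

**Example 1** The *line network* on a connected simple graph $G=(V,E)$ is

$$A(\alpha)=\sum_{i\in V}\alpha[i]\,e_ie_i^T-\sum_{pq\in E}\alpha[pq]\,(e_p-e_q)(e_p-e_q)^T. \tag{4}$$

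The nominal line weights $\alpha_1[pq]$ are positive. The self-terms represent shunts, loads or losses. A line *trips* when its weight becomes zero. A fault is *soft* if no line trips.

We answer two questions.

**Identifiability:** For which $k$ are the $k$-faults identifiable?

**Parameter estimation:** If the parameter switches from $\alpha_1$ to $\alpha_2$ at an unknown time $T$, how many exact samples determine $\alpha_2$, and when is $T$ determined as well?

## 4 Identifiability of sparse faults

We first show that every ambiguity is confined to $O(k)$ nodes. We then apply this to line networks.

### 4.1 Locality of ambiguities

**Theorem 4.1** Let $\alpha',\alpha''$ be connected $k$-faults. Then $H_{\alpha'}=H_{\alpha''}$ if and only if $A(\alpha')$ and $A(\alpha'')$ agree outside some set $U\subseteq V\setminus O$ with $|U|\le12k$.

**Theorem 4.2** Let $\alpha',\alpha''$ be any $k$-faults. If $A(\alpha')$ and $A(\alpha'')$ have at most $h$ unshared eigenvalues, then they agree outside a set of at most $8k+2h$ nodes.

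**Remark 1** The tests in [1, 2] search for an $n\times n$ similarity transformation between two minimal realizations. Applying the uniqueness of minimal realizations with $V\setminus U$ as the port set shows that, in Theorem 4.1, this transformation is the identity outside a block of size at most $12k$.

**Remark 2** The bound $12k$ has the right order. Attach two paths of $m$ nodes to a port and exchange their parameters. This is a $4m$-fault with the nominal transfer function. It changes $2m$ diagonal entries, so (2) forces $|U|\ge2m$.

Both theorems rest on the following statement.

**Proposition 4.3** Let $B',B''$ be real symmetric matrices indexed by a finite set $V$, with nonnegative off-diagonal entries and with all entries in a countable field $K$. Let $d^\circ\in\mathbb C^V$ satisfy $\operatorname{td}_K(d^\circ)\ge|V|-r$. If

$$M'=B'+\operatorname{diag}d^\circ,\qquad M''=B''+\operatorname{diag}d^\circ$$

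have at most $h$ unshared eigenvalues, then they agree outside a set of at most $4r+2h$ nodes.

Its proof uses two notions.

*Probes.* If $M',M''$ do not agree outside $U$, then at $z=\infty$

$$\mathcal S_{V\setminus U}(M')-\mathcal S_{V\setminus U}(M'')=z^{-j}\Theta+O(z^{-j-1}) \tag{5}$$

for some $j\ge0$ and some symmetric $\Theta\ne0$. A *probe for $U$* is a set $g\subseteq V\setminus U$ of one of two forms:

- $g=\{p\}$ with $\Theta_{pp}\neq0$;
- $g=\{p,q\}$ with $\Theta_{pp}=\Theta_{qq}=0\ne\Theta_{pq}$.

Since $\Theta\neq0$, a probe exists.

*Cost.* For $W\subseteq V$ and $d\in\mathbb C^W$, put $M'_W(d)=B'[W,W]+\operatorname{diag}d$, and define $M''_W(d)$ likewise. Let $h(W,d)$ be their number of unshared eigenvalues. Define

$$c(W,d)=|W|-\operatorname{td}_K(d)+h(W,d),$$

$$\Pi(U)=\min\{c(W,d):\ U\subseteq W\subseteq V,\ d\in\mathbb C^W,\ d_U=d^\circ_U\}.$$

The function $\Pi$ is integer valued and nondecreasing under inclusion. It satisfies $0\le\Pi(U)\le\Pi(V)\le r+h$.

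The next two lemmas are proved in the Appendix. The first is the heart of the argument.

**Lemma 4.4** If $g$ is a probe for $U$ and the entries of $d^\circ_g$ are algebraically independent over $K(d^\circ_U)$, then $\Pi(U\cup g)\ge\Pi(U)+1$.

**Lemma 4.5** Let $B$ be a real symmetric $n\times n$ matrix with nonnegative off-diagonal entries and with all entries in a countable field $K$. Suppose that every node is joined to a port in the graph of $B$. If $\operatorname{td}_K(d^\circ)\ge n-r$, then $C(zI-B-\operatorname{diag}d^\circ)^{-1}C^T$ has McMillan degree at least $n-2r$.

**Proof:** (Proposition 4.3) Start with $U=\emptyset$. As long as $M',M''$ do not agree outside $U$, choose a probe $g$ for $U$ and replace $U$ by $U\cup g$.

If the entries of $d^\circ_g$ are algebraically independent over $K(d_U^\circ)$, the step increases $\Pi$ by Lemma 4.4. There are at most $r+h$ such steps.

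Every other step increases $|U|-\operatorname{td}_K(d^\circ_U)$. This quantity is nondecreasing and is at most $r$, so there are at most $r$ such steps.

Each step adds at most two nodes. The final set therefore has at most $4r+2h$ nodes. □

**Proof:** (Theorem 4.2) Put $B'=A(\alpha')-\operatorname{diag}d^\circ$ and $B''=A(\alpha'')-\operatorname{diag}d^\circ$. Their entries lie in

$$K=K_0(\alpha'-\alpha_1,\ \alpha''-\alpha_1),$$

which has transcendence degree at most $2k$ over $K_0$. Hence $\operatorname{td}_K(d^\circ)\ge n-2k$, and Proposition 4.3 applies with $r=2k$. □

**Proof:** (Theorem 4.1) Agreement outside a set disjoint from $O$ clearly gives $H_{\alpha'}=H_{\alpha''}$. Conversely, suppose that both transfer functions equal $H$.

Apply Lemma 4.5 to $B'$ over the field $K_0(\alpha'-\alpha_1)$, with $r=k$. It shows that $H$ has McMillan degree at least $n-2k$. Hence $A(\alpha')$ and $A(\alpha'')$ have at most $2k$ unshared eigenvalues. Theorem 4.2 now gives a set of at most $12k$ nodes, but this set might contain ports. We avoid this by enlarging the networks.

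In both networks, attach $12k+1$ new leaves to each port, with off-diagonal entries $1$ and without changing the existing entries. Give the leaves diagonal entries that are the same in both networks and are algebraically independent over $K(d^\circ)$. Eliminating the leaves adds to the state matrix a diagonal matrix $\Gamma(z)$ supported on $O$.

By (1), both characteristic polynomials are multiplied by the same nonzero factor,

$$\prod_{\text{leaves }v}(z-d_v)\cdot\det\big(I-\Gamma[O,O]\,H\big).$$

So the number of unshared eigenvalues is unchanged. By Proposition 4.3 with $r=2k$ and $h=2k$, the enlarged resolvents $\tilde R',\tilde R''$ agree outside a set $\tilde U$ of at most $12k$ nodes.

Each port $s$ has a leaf $s^*\notin\tilde U$. Row $s^*$ of the resolvent equation reads

$$\tilde R_{sv}=(z-d_{s^*})\tilde R_{s^*v}-I_{s^*v}.$$

This gives $\tilde R'_{sv}=\tilde R''_{sv}$ for $v\notin\tilde U$. Using symmetry and the same equation once more gives it for $v\in O$.

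Put $U=(\tilde U\cap V)\setminus O$ and $W=V\setminus U$. We have shown that $\tilde R'[W,W]=\tilde R''[W,W]$. Each original resolvent $R$ satisfies

$$R[W,W]^{-1}=\tilde R[W,W]^{-1}+\Gamma[W,W].$$

Hence the original matrices agree outside $U$. □

### 4.2 Soft faults

Consider the line network (4), with arbitrary positive nominal weights.

Let $\kappa$ be the least size of a set $U\subseteq V\setminus O$ outside which two distinct matrices of the form (4), with positive weights and arbitrary self-terms, agree. Thus $\kappa$ is the size of the smallest region that can hide a change when every other node is a port.

A *fort* [16] is a nonempty set $U$ such that no node outside $U$ has exactly one neighbor in $U$. Let $f(G,O)$ be the least size of a fort disjoint from $O$. A minimum over an empty family is $\infty$.

**Theorem 4.6** Let $G$ have maximum degree $D$.

(i) The soft $k$-faults are identifiable if $12k<\kappa$. They are not identifiable if $k\ge(2D+1)\kappa$. Moreover, $\kappa\ge f(G,O)$.

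(ii) If $8k+2h<f(G,\emptyset)$, the matrices of any two distinct soft $k$-faults have more than $h$ unshared eigenvalues.

We need the zero forcing argument of [8, 9], which we repeat for completeness.

**Lemma 4.7** If two distinct matrices $A',A''$ of the form (4) with positive weights agree outside $U$, then $U$ contains a fort.

**Proof:** We may take $U$ minimal under inclusion. It is nonempty because $A'\ne A''$. Put $W=V\setminus U$, and suppose that $v\in W$ has exactly one neighbor $p\in U$.

By (2), $A'[W,W]=A''[W,W]$ and $(A'_{vp})^2=(A''_{vp})^2$. Hence $A'_{vp}=A''_{vp}>0$. Each resolvent satisfies

$$A_{vp}R_{pw}=zR_{vw}-\sum_{m\in W}A_{vm}R_{mw}-I_{vw}.$$

This gives $R'_{pw}=R''_{pw}$, first for $w\in W$ and then, by symmetry, for $w=p$. So the matrices agree outside $U\setminus\{p\}$, contrary to minimality. □

**Proof:** (Theorem 4.6) The first claim of (i) follows from Theorem 4.1, and the last from Lemma 4.7. Part (ii) follows from Theorem 4.2 and Lemma 4.7.

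For the remaining claim, take a set $U$ and a pair of matrices attaining $\kappa$. By (2), their blocks $(P',Q')$ and $(P'',Q'')$ are different. Replace the common $[W,W]$ block of both matrices by $A(\alpha_1)[W,W]$. The conditions (2) still hold, so the two new matrices have the same transfer function.

Each new matrix is obtained from $\alpha_1$ by changing only the lines meeting $U$ and the self-terms of $U$ and its neighbors. These are at most $(2D+1)\kappa$ parameters. □

**Corollary 4.8** For each $D\ge3$ there is $c>0$ such that, with probability tending to one, a uniformly random $D$-regular graph on $n$ nodes has the following properties. They hold for every nonempty port set, all positive nominal weights and generic self-terms.

(i) The soft $\lfloor cn\rfloor$-faults are identifiable, and the matrices of any two distinct ones have more than $cn$ unshared eigenvalues.

(ii) With a single port, the soft $2n$-faults are not identifiable.

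**Proof:** There is $\gamma>0$ such that, with probability tending to one, the graph is connected and every set $S$ with $|S|\le\gamma n$ spans at most $\frac{10}9|S|$ edges. This is the standard small-set edge expansion bound $D-2-\varepsilon$, with $\varepsilon=2/9$ [17].

Suppose that $U$ is a fort with $(1+D/2)|U|\le\gamma n$. Let $a$ edges lie inside $U$ and let $b$ edges leave it, so $2a+b=D|U|$. Since $U$ is a fort, it has at most $b/2$ outside neighbors. Applying the edge bound to $U$ together with these neighbors gives

$$a+b\le\tfrac{10}9\big(|U|+b/2\big).$$

Hence $\frac49D|U|\le a+\frac49b\le\frac{10}9|U|$, which is impossible for $D\ge3$. Therefore $f(G,\emptyset)>\gamma n/(1+D/2)$, and (i) follows from Theorem 4.6.

With one port, $H_\alpha$ is determined by $2n-1$ coefficients that depend continuously on $\alpha$. Let $2n$ of the parameters vary in a small open box. By invariance of domain, the map to these coefficients is not injective. This proves (ii). □

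**Example 2** In the $m\times m$ grid, every fort meets every pair of consecutive rows. Otherwise, take a fort node nearest to that pair; the next node toward the pair has exactly one neighbor in the fort. So $f(G,\emptyset)\ge\lfloor m/2\rfloor$. One port, placed anywhere, therefore identifies all soft $k$-faults with $12k<\lfloor m/2\rfloor$.

**Example 3** Genericity cannot be dropped. Take an $n$-cycle with one port, equal weights and equal self-terms. Changing the self-term of either neighbor of the port, by the same amount, gives the same transfer function. Every fort of the cycle has at least $n/2$ nodes. By Lemma 4.7, the conclusion of Theorem 4.1 fails for $k=1$ and $n>24$.

### 4.3 Line trips

We now allow lines to trip, even if this disconnects the network. Assume $O\neq V$. Let $\partial S$ be the set of lines leaving $S$, and put

$$\lambda=\min_{\emptyset\ne S\subseteq V\setminus O}|\partial S|.$$

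For one port, $\lambda$ is the edge connectivity of $G$. Let $\delta\ge\lambda$ be the least degree of a non-port node. Let $k^*$ be the largest $k$ for which the class of all $k$-faults is identifiable.

**Theorem 4.9** Suppose that all nominal parameters of the line network are algebraically independent over $\mathbb Q$. Then

$$\min\{\lambda,\lfloor\delta/26\rfloor\}\le k^*\le\lambda .$$

In particular, $k^*\ge\lfloor\lambda/26\rfloor$ always, and $k^*=\lambda$ if $\delta\ge26\lambda$.

**Proof:** Once a minimum cut $\partial S$ has tripped, a further change of a self-term in $S$ is invisible. Hence $k^*\le\lambda$.

Now let $1\le k\le\lambda$ and $26k\le\delta$. Let $\alpha',\alpha''$ be $k$-faults with the same transfer function. There are two cases.

1. *Both faults are connected.* Take $U$ from Theorem 4.1; if it is empty we are done. Let $W_0$ consist of the nodes outside $U$ none of whose lines to $U$ is changed by either fault. Every node of $U$ has at least $\delta-|U|-2k\ge|U|$ neighbors in $W_0$, so $U$ can be matched into $W_0$.

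   The matrix $P_0=A(\alpha_1)[W_0,U]$ has algebraically independent nonzero entries, and hence has full column rank. It is a common row submatrix of $P'$ and $P''$. Condition (2) with $i=0$ gives $P_0P'^T=P_0P''^T$, so $P'=P''$. With $i=1$ it gives $P_0(Q'-Q'')P_0^T=0$, so $Q'=Q''$. Thus $\alpha'=\alpha''$.

2. *One fault, say $\alpha'$, is not connected.* Let $S'$ be the set of nodes cut off from the ports. Then $k=\lambda=|\partial S'|$, and $\alpha'$ trips $\partial S'$ and changes nothing else. The degree bound gives $|S'|>25k$, so $H_{\alpha'}$ has McMillan degree less than $n-2k$. By Lemma 4.5, $\alpha''$ is not connected either. It too only trips a cut $\partial S''$.

   The equality $H_{\alpha'}=H_{\alpha''}$ now consists of polynomial relations over $\mathbb Q$ among the nominal parameters. It therefore holds identically in these parameters. The derivative of the $(s,s)$ entry of the transfer function with respect to the self-term of $p$ is $R_{sp}(z)^2$. By nonnegativity, this is nonzero exactly when $p$ is joined to $s$. Hence $S'=S''$, and $\alpha'=\alpha''$. □

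**Remark 3** Suppose that $G$ has minimum degree at least $26k$ and all nominal parameters are generic. Then a port set identifies all $k$-faults exactly when every other node has $k$ edge-disjoint paths to it. Finding a smallest such set is the source location problem with uniform demands, which is solvable in polynomial time [18].

## 5 Switched systems identification

We return to the general model (3). A *scenario* $(\alpha,T)$ uses $\alpha_1$ for $t<T$ and $\alpha$ for $t\ge T$. Let $K_1=K_0(d^\circ)$.

Assume that $x(0),u(0),u(1),\dots$ are known and that their entries are algebraically independent over $K_1$. This holds almost surely if the entries are drawn independently from densities. The *alarm time* $\tau$ is the first time at which the output differs from the nominal prediction.

**Theorem 5.1** Let $\mathcal F$ be an identifiable class of $k$-faults containing $\alpha_1$. Let the true scenario be $(\alpha_2,T)$, with $\alpha_2\in\mathcal F\setminus\{\alpha_1\}$.

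(i) The alarm satisfies $T<\tau\le T+2n+2k$.

(ii) Let $\alpha\in\mathcal F$. If $(\alpha,T')$ has the same alarm time and matches the output at any $2k+1$ times $t\ge\tau+2n$, then $\alpha=\alpha_2$.

(iii) Suppose also that the entries of $x(0)$ and of the inputs are algebraically independent over $K_1(\alpha_2)$. If $\alpha\in\mathcal F$ and $(\alpha,T')$ matches all outputs up to time $\tau+2n+2k$, then $(\alpha,T')=(\alpha_2,T)$.

The count $2k+1$ follows the principle of Sontag [19]. We use it in the following form.

**Lemma 5.2** Let $\alpha',\alpha''$ be $k$-faults with $H_{\alpha'}\ne H_{\alpha''}$. The outputs of $(\alpha',T')$ and $(\alpha'',T'')$ coincide at no more than $2k$ times $t\ge\max(T',T'')+2n$.

**Proof:** Let $j\le2n-1$ be the least index with $C(A(\alpha')^j-A(\alpha'')^j)C^T\neq0$, and let $(a,b)$ be the position of a nonzero entry. Put $K=K_1(\alpha',\alpha'')$.

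At each time $t$ in question, the difference of the $a$-th outputs is a linear form over $K$ in the initial state and the inputs. It involves $u_b(t-1-j)$ and no input from a later time. So these forms are linearly independent.

If $2k+1$ of them vanished, passing from $K_1$ to $K$ would lower the transcendence degree of the data involved by at least $2k+1$. But $K$ has transcendence degree at most $2k$ over $K_1$. □

**Proof:** (Theorem 5.1) The output is nominal up to time $T$. Lemma 5.2, applied to $(\alpha_2,T)$ and $(\alpha_1,T)$, gives the upper bound in (i). In (ii), both switching times are less than $\tau$, so Lemma 5.2 applies directly.

In (iii), we have $\alpha=\alpha_2$ by (ii). Suppose that $m=|T-T'|>0$. Write $A=A(\alpha_1)$, which is invertible by genericity, and $\hat A=A(\alpha_2)$. By the independence assumption, the coefficients of $x(0)$ in the matching outputs are equal. Cancelling $A^{\min(T,T')}$ gives

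$$C\hat A^i=CA^i\quad(0\le i\le m),\qquad C\hat A^{i}\hat A^m=C\hat A^iA^m\quad(0\le i<n).$$

By the Cayley–Hamilton theorem, the second identity holds for all $i$. Induction then gives $C\hat A^i=CA^i$ for all $i$. Thus $H_{\alpha_2}=H_{\alpha_1}$, a contradiction. □

**Remark 4** If an upper bound $\bar T$ on the switching time is known, Lemma 5.2 shows that any $2k+1$ samples taken from time $\bar T+2n$ onward suffice by themselves. By invariance of domain, fewer than $k$ scalar samples at fixed times cannot determine $k$ freely varying parameters.

## 6 Discussions

For the networks considered here, one port does as well as ports at all but $12k$ nodes, as long as the faults leave the network connected. For line networks, the number of identifiable faults is therefore governed by the graph: by small regions that can hide a change when the faults are soft, and by small cuts when lines can trip.

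These are uniqueness results for exact data. We give neither a bound on sensitivity to noise nor an efficient reconstruction algorithm, and the constants are not optimized. The proofs use symmetry, nonnegative couplings and a generic self-term at every node. Directed networks, signed couplings and pure Laplacians without self-terms are not covered.

## A Proofs

Lemma 4.4 needs two preparatory lemmas, stated in the setting of Proposition 4.3. The first shows that a probe can be tuned to produce an unshared eigenvalue.

**Lemma A.1** [Resonance] Let $g$ be a probe for $U$, and let $U\cup g\subseteq W\subseteq V$. Consider $d\in\mathbb C^W$ with $d_U=d_U^\circ$ and with $d_{W\setminus g}$ in a fixed bounded set. Put

$$\Sigma'(z)=\mathcal S_g(M'_W(d))(z)-\operatorname{diag}d_g,$$

which does not depend on $d_g$. If $|\mu|$ is sufficiently large and

$$d_g=\mu\mathbf 1-\Sigma'(\mu)\mathbf 1, \tag{6}$$

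then $\mu$ is an eigenvalue of $M'_W(d)$ but not of $M''_W(d)$.

**Proof:** Define $\Sigma''$ in the same way. All estimates below are uniform on the bounded set.

Let $X=W\setminus U$. Eliminating $U$ gives matrices $F'(z),F''(z)$ indexed by $X$, whose difference is the $[X,X]$ block of (5). Apart from the terms $d_g$, their entries are bounded as $z\to\infty$. Eliminating $X_0=X\setminus g$ next adds the term

$$F[g,X_0]\,(zI-F[X_0,X_0])^{-1}F[X_0,g].$$

The two versions of this term differ by $O(z^{-j-1})$. Therefore

$$\Sigma'(z)-\Sigma''(z)=z^{-j}\Theta[g,g]+O(z^{-j-1}). \tag{7}$$

By (1), a large $\mu$ is an eigenvalue exactly when $\mu I-\operatorname{diag}d_g-\Sigma(\mu)$ is singular. Under (6), this matrix annihilates $\mathbf 1$ in the first network. In the second network it equals

$$\Lambda=\operatorname{diag}(\Sigma'(\mu)\mathbf 1)-\Sigma''(\mu).$$

If $g=\{p\}$, then $\Lambda\ne0$ by (7).

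If $g=\{p,q\}$, put $a=\Sigma'_{pq}(\mu)$ and $b=\Sigma''_{pq}(\mu)$. For $v\in g$, put $\eta_v=\Sigma'_{vv}(\mu)-\Sigma''_{vv}(\mu)$. Then

$$\det\Lambda=(a-b)(a+b)+a(\eta_p+\eta_q)+\eta_p\eta_q. \tag{8}$$

By (7), $\eta_p,\eta_q=O(\mu^{-j-1})$, and $|a|+|b|\ge|a-b|\ge c_1|\mu|^{-j}$ for some $c_1>0$.

The Neumann series expresses $a$ as a sum over walks from $p$ to $q$ with interior in $W\setminus g$. If there is no such walk, then $a=0$. Otherwise the leading term comes from the shortest paths, which use no diagonal entries. By nonnegativity,

$$a=a_0\,\mu^{-i}\big(1+O(1/\mu)\big),$$

where $a_0>0$ and $i$ do not depend on $d$. The same alternative holds for $b$. The leading terms cannot cancel in $a+b$, so $|a+b|\ge c_2(|a|+|b|)$ for some $c_2>0$ and all large complex $\mu$.

The first term of (8) thus has modulus at least $c_1c_2|\mu|^{-j}(|a|+|b|)$. The other two are $O(|\mu|^{-j-1})(|a|+|b|)$. Hence $\det\Lambda\ne0$ for large $|\mu|$. □

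The second lemma shows that sending a diagonal entry to infinity deletes its node.

**Lemma A.2** [Deletion] Let $d^{(\nu)}\in\mathbb C^W$ converge to $\xi$ in $(\mathbb P^1)^W$, and suppose that $h(W,d^{(\nu)})\le h_0$. Let $J$ be the set of infinite coordinates of $\xi$. Then

$$h(W\setminus J,\xi_{W\setminus J})\le h_0.$$

The inequality is strict if there are $\mu_\nu\to\infty$ that are eigenvalues of $M'_W(d^{(\nu)})$ but not of $M''_W(d^{(\nu)})$.

**Proof:** Each characteristic polynomial is affine in every $d_v$. After division by $\prod_{v\in J}(-d^{(\nu)}_v)$, it converges to the characteristic polynomial of the corresponding matrix on $W\setminus J$. So in each network, $|J|$ eigenvalues tend to infinity and the others converge to the eigenvalues of the limit matrix.

At least $|W|-h_0$ eigenvalues are shared. At most $|J|$ of these escape to infinity, and at most $|J|-1$ do so under the extra hypothesis. Along a subsequence, the remaining ones converge to shared eigenvalues of the limit matrices. □

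**Proof:** (Lemma 4.4) Let $(W,d)$ attain $\Pi(U\cup g)$, and put $h_0=h(W,d)$. We construct a pair of smaller cost that still extends $d^\circ_U$.

Let $L$ be the algebraic closure of $K(d_U^\circ)$ in $\mathbb C$, and let $X=W\setminus U$. Let $Z\subseteq\mathbb C^X$ be the locus of $d_X$ over $L$, and let $\ell=\dim Z$. We regard points of $Z$ as vectors in $\mathbb C^W$ by appending $d^\circ_U$.

The condition $h(W,\cdot)\le h_0$ is $L$-closed, because it is a rank condition on the Sylvester matrix of the two characteristic polynomials. So it holds on all of $Z$.

Let $\bar Z$ be the closure of $Z$ in $(\mathbb P^1)^X$. Since the entries of $d_g=d_g^\circ$ are algebraically independent over $L$, the projection $\bar Z\to(\mathbb P^1)^g$ is dominant. By Proposition 2.2(b), its fiber over $(\infty,\dots,\infty)$ is nonempty. Choose a component $Y$ of this fiber. Then $\dim Y\ge\ell-|g|$.

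Let $\xi$ be a generic point of $Y$ over $L$, and let $J\supseteq g$ be its set of infinite coordinates. Let $d^*\in\mathbb C^{W\setminus J}$ consist of $d^\circ_U$ and the finite coordinates of $\xi$. Put $h^*=h(W\setminus J,d^*)$. Since $\xi$ is a limit of points of $Z$, Lemma A.2 gives $h^*\le h_0$. Also,

$$\operatorname{td}_K(d)=\operatorname{td}_K(d^\circ_U)+\ell,\qquad \operatorname{td}_K(d^*)=\operatorname{td}_K(d^\circ_U)+\dim Y.$$

It follows that

$$c(W,d)-c(W\setminus J,d^*)=\big(|J|-|g|\big)+\big(\dim Y-\ell+|g|\big)+\big(h_0-h^*\big). \tag{9}$$

All three terms are nonnegative integers, and it suffices to show that one is positive. So assume that $J=g$ and $\dim Y=\ell-|g|$. We show that $h^*<h_0$.

The point $\xi$ is generic in $Y$, so it lies on no other component of the fiber. The fiber therefore has dimension $\ell-|g|$ at $\xi$.

Near $\xi$, use the coordinates $a_v=1/d_v$ for $v\in g$ and $d_v$ for $v\in X\setminus g$. The matrix $\Sigma'(1/\varepsilon)$ of Lemma A.1 is holomorphic in $(d_{X\setminus g},\varepsilon)$ near $(\xi_{X\setminus g},0)$. On $\bar Z\times\mathbb C$, near $(\xi,0)$, consider the $|g|$ holomorphic equations

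$$a_v\Big(1-\varepsilon\,\big(\Sigma'(1/\varepsilon)\mathbf 1\big)_v\Big)=\varepsilon,\qquad v\in g. \tag{10}$$

They hold at $(\xi,0)$. By Proposition 2.2(c), their solution set has dimension at least $\ell+1-|g|$ there. Its part with $\varepsilon=0$ is the fiber, which has dimension only $\ell-|g|$. Hence there are solutions converging to $(\xi,0)$ with $\varepsilon_\nu\ne0$.

At these solutions every $a_v$ is nonzero, so they give points $d^{(\nu)}\in Z$. For these points, (10) is exactly (6) with $\mu_\nu=1/\varepsilon_\nu$. Their coordinates outside $g$ are bounded. By Lemma A.1, for large $\nu$ the number $\mu_\nu$ is an eigenvalue of $M'_W(d^{(\nu)})$ but not of $M''_W(d^{(\nu)})$. Lemma A.2 gives $h^*<h_0$.

Thus (9) is positive, and

$$\Pi(U)\le c(W\setminus J,d^*)\le\Pi(U\cup g)-1.\qquad□$$

**Proof:** (Lemma 4.5) We may assume $r<n$. Let $L$ be the algebraic closure of $K$ in $\mathbb C$. Let $Z$ be the locus of $d^\circ$ over $L$, of dimension $\ell\ge n-r$.

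Having McMillan degree less than $n-2r$ is an $L$-closed condition on the diagonal, given by minors of the Hankel matrix. It therefore suffices to find one point of $Z$ at which the transfer function has at least $n-2r$ distinct poles.

The projective closure of $Z$ meets the hyperplane at infinity in dimension $\ell-1$. The affine cone over this intersection is $L$-closed and has dimension $\ell$. Choose a point $\xi$ of the cone with $\operatorname{td}_K(\xi)=\ell$. There are $d^{(\nu)}\in Z$ and nonzero $\varepsilon_\nu\to0$ such that $\varepsilon_\nu d^{(\nu)}\to\xi$.

Number the nodes in order of nondecreasing distance from $O$. Call $m$ *fresh* if $\xi_m$ is transcendental over $K(\xi_1,\dots,\xi_{m-1})$. There are $\ell\ge n-r$ fresh nodes, and their coordinates are pairwise distinct. Each of the at most $r$ other nodes has the same coordinate as at most one fresh node. So for at least $n-2r$ fresh nodes $m$, the value $\xi_m$ differs from all other coordinates of $\xi$.

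Fix such an $m$, and let $s$ be a nearest port, at distance $i$. The matrix $\varepsilon_\nu(B+\operatorname{diag}d^{(\nu)})$ tends to $\operatorname{diag}\xi$. For large $\nu$, it has a simple eigenvalue $\zeta_\nu\to\xi_m$, with an eigenvector $\phi\to e_m$ normalized by $\phi_m=1$. Solving for the other entries of $\phi$ by a Neumann series gives

$$\phi_s=\varepsilon_\nu^{\,i}\big(\psi(\xi_m)+o(1)\big),\qquad 
\psi(\zeta)=\sum_{m=v_0,\dots,v_i=s}\ \prod_{t=1}^{i}\frac{B_{v_{t-1}v_t}}{\zeta-\xi_{v_t}},$$

where the sum runs over the shortest paths from $m$ to $s$. For $i=0$, we have $\psi=1$.

The nodes $v_1,\dots,v_i$ are closer to $O$ than $m$ is, so $\psi$ has coefficients in $K(\xi_1,\dots,\xi_{m-1})$. It is not the zero function, because nonnegativity gives $\zeta^i\psi(\zeta)$ a positive limit at infinity. Since $m$ is fresh, $\psi(\xi_m)\ne0$.

Thus, for large $\nu$, the number $\zeta_\nu/\varepsilon_\nu$ is a pole of the $(s,s)$ entry of the transfer function at $d^{(\nu)}$, with residue $\phi_s^2/(\phi^T\phi)\ne0$. Different choices of $m$ give different poles, so there are at least $n-2r$ of them. □
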